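# Asymptotic optimality of guided Nadaraya–Watson estimators among all order-preserving smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression estimator is *order preserving* if it cannot decrease when a response is increased. Sharp unconditional lower bounds are derived for all such estimators, linear or not, in the interior of a random design in any dimension, with independent and identically distributed errors.

For normal errors, the Nadaraya–Watson estimator with a fixed positive guide and the Epanechnikov kernel is asymptotically admissible in this class, up to null sets. Its classical integrated risk formula gives the exact minimax constant of the class over second order Sobolev type neighbourhoods of the guide. An M-type version has the same properties for any known symmetric error law with finite variance and Fisher information. The lower bounds hold already at fixed smooth functions.

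For normal errors we also find the price of demanding the parametric rate on a linear family of guides, when no non-constant guide has a global extremum at the point of interest. There is no price where no guide touches the regression function. Where a guide touches it at that point only, and non-degenerately, the price is a logarithmic factor with an explicit sharp constant, again up to null sets.

*Key words:* admissibility, bias reduction, Epanechnikov kernel, exact minimax constant, information inequality, parametric guide, unconditional properties.

## Introduction

Glad (1998a, 1998b), following Hjort and Glad (1995), multiplies a guide function by a kernel estimate of a correction factor. The aim is to remove bias at no cost in variance, and to gain as much as possible when the guide is right. The unconditional analysis in Glad (1998b) rests on the Nadaraya–Watson estimator being a convex combination. With a fixed positive guide, this also makes the estimator non-decreasing in every response. We ask how far Glad's aim can be reached by any method with this property.

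The class is large. It contains smoothers with non-negative weights, local medians, local M-estimators with monotone scores and isotonic regression. It is closed under averages, maxima, minima and composition. Higher order kernels, and bandwidths or guides fitted to the responses, generally lead outside it.

The known optimality results for second order smoothing concern much smaller classes. The Epanechnikov kernel is best among non-negative kernels (Epanechnikov 1969), and it is minimax at a point among kernel or linear estimators (Sacks and Ylvisaker 1981, Fan 1993). Devroye and Penrod (1984) give lower bounds at each fixed density for non-negative kernels.

Among all estimators the picture is different. The Epanechnikov kernel is inadmissible (Cline 1988), and the minimax constant is the smaller one of Pinsker (1980). One can even be superefficient at every fixed function (Brown, Low and Zhao 1997), for instance by using a nonparametric guide (Hengartner et al. 2009). For such reasons Tsybakov (2009, Section 1.2.4) rejects the classical fixed function formulae as a notion of optimality. The general bias–variance inequalities of Derumigny and Schmidt-Hieber (2023) are worst case statements.

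We show that the classical formulae are true efficiency bounds, constants included, for order-preserving estimators. To our knowledge no such bounds have been available for this class. Order barriers for monotone difference schemes (Harten, Hyman and Lax 1976) are a deterministic analogue.

Section 1 gives a one-sided information inequality. Section 2 treats a fixed start and proves admissibility and exact minimaxity. Section 3 treats a parametric start, under normal errors, and determines where and by how much one pays for the parametric rate.

## 1 An information inequality for order-preserving estimators

We observe independent pairs with $Y_i=m(X_i)+\varepsilon_i$ and $X_i\in R^d$, for $i=1,\dots,n$. The following is assumed throughout.

**Condition 1**

1. *The design distribution has compact support $\Omega$ and a density $f$, which is positive and $C^1$ on an open set $S\subset\Omega$. The point $x$ lies in $S$.*
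2. *The errors are independent of the design. They have a common symmetric, absolutely continuous density $g$, with finite variance and finite Fisher information.*
3. *The regression function $m$ and the guide $m_0$ are in $C^2(R^d)$, and $m_0>0$.*

An estimator $T$ of $m(x)$ is *order preserving* if it is non-decreasing in each $Y_i$ when the rest of the sample is held fixed. It may depend on $f$, $g$ and $m_0$, and in any measurable way on the design.

Let $\ell=-g'/g$, and let $\psi_*$ be the projection of $\ell$ in $L^2(g)$ on the closed convex cone of non-decreasing functions. Then $\psi_*$ is odd, and
$$
0\le \mathrm E\,\chi(\varepsilon)\ell(\varepsilon)\le \mathrm E\,\chi(\varepsilon)\psi_*(\varepsilon) \tag{1}
$$
for every bounded non-decreasing $\chi$. The first inequality holds because the middle term is $\int g\,d\chi$. The second is a property of projections on cones. Put
$$
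J=\mathrm E\psi_*^2=\mathrm E\psi_*\ell>0,\qquad \sigma_*^2=1/J .
$$
This is the antitonic information of Feng et al. (2024), who show that it gives the best variance among convex M-estimators. It equals the Fisher information when $g$ is log-concave. For $N(0,\sigma^2)$ errors, $\sigma_*^2=\sigma^2$.

Consider a family $m_\beta=m+\sum_j\beta_j\varphi_j$ with finitely many $C^2$ functions $\varphi_j$. Give $\beta$ a $C^1$ prior density $\pi$ with finite Fisher information. For a direction $\eta=\sum_j\theta_j\varphi_j$, write
$$
\|\eta\|^2=\int(\theta^T\nabla\pi)^2/\pi .
$$
In the two lemmas below, expectations include the prior. The first is a variant of the van Trees inequality (see Gill and Levit 1995), in which only the *positive part* of $\eta$ carries information.

**Lemma 1** *Let $T$ be order preserving. Let $D$ be $T-m_\beta(x)$ truncated to $[-\tau,\tau]$, and let $p=\Pr(|D|<\tau)$. If $\eta(x)>0$, then*
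$$
\mathrm ED^2\ge\frac{p^2\,\eta(x)^2}{\|\eta\|^2+nJ\int\eta_+^2f}.
$$

**Proof** For a fixed sample, $D$ is bounded and Lipschitz in $\beta$. Its derivative in the direction $\theta$ is $-\eta(x)1\{|D|<\tau\}$. The joint density of $\beta$ and the sample is absolutely continuous in this direction, with an integrable derivative. Integration by parts gives
$$
p\,\eta(x)=\mathrm E\,D\Big\{\frac{\theta^T\nabla\pi}{\pi}(\beta)+\sum_i\eta(X_i)\ell(\varepsilon_i)\Big\}.
$$
Given $\beta$, the design and the other errors, $D$ is a bounded non-decreasing function of $\varepsilon_i$. By Eq.(1), the right hand side does not decrease when $\eta(X_i)\ell(\varepsilon_i)$ is replaced by $\eta_+(X_i)\psi_*(\varepsilon_i)$. The terms in braces are then independent with mean zero, and their variances add up to $\|\eta\|^2+nJ\int\eta_+^2f$. The Cauchy–Schwarz inequality finishes the proof. $\square$

Let $\omega_d$ be the volume of the unit ball. From now on $K$ is the Epanechnikov kernel, so that
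$$
K(u)=\frac{d+2}{2\omega_d}(1-|u|^2)_+,\qquad \sigma_K^2=\int u_1^2K=\frac1{d+4},\qquad R(K)=\int K^2=\frac{2(d+2)}{\omega_d(d+4)} .
$$
The classical optimised risk is
$$
F(Q,P)=\min_{c>0}\Big\{\tfrac14c^4\sigma_K^4Q+c^{-d}R(K)\sigma_*^2P\Big\}=C_d\,Q^{d/(d+4)}(\sigma_*^2P)^{4/(d+4)}, \tag{2}
$$
where
$$
C_d=\Big(\frac{d+2}{2\omega_d}\Big)^{4/(d+4)}\{4d(d+4)\}^{-d/(d+4)} .
$$
The minimiser is given by $c^{d+4}=dR(K)\sigma_*^2P/(\sigma_K^4Q)$.

Call $q\in C^2$ a *well at $x$* if $q(x)=0$, $q>0$ on $\Omega\setminus\{x\}$, and $H=\nabla^2q(x)$ is positive definite. Let $e$ be continuous with $e(x)=1$. Compactness of $\Omega$ and the substitution $u=x+\delta^{1/2}y$ give, as $\delta\downarrow0$,
$$
\int(\delta e-q)_+^2f\sim\kappa_d\,\frac{f(x)}{(\det H)^{1/2}}\,\delta^{2+d/2},\qquad \kappa_d=\frac{2^{3+d/2}\omega_d}{(d+2)(d+4)} . \tag{3}
$$
Write $a_n=n^{2/(d+4)}$.

**Lemma 2** *Suppose that the span of the $\varphi_j$ contains a function $e$ with $e(x)=1$ and a well $q$ at $x$. Put*
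$$
F_0=F\big(d^2(\det H)^{2/d}/\|q\|^2,\ 1/f(x)\big).
$$
*For any order-preserving estimators $T_n$ and any $M>0$,*
$$
\liminf_n\mathrm E\min\{a_n^2(T_n-m_\beta(x))^2,\,M^2\}\ge\frac{F_0}{1+2F_0/M^2}.
$$

**Proof** Rescale $q$ so that $\|q\|=1$. Apply Lemma 1 with $\tau=M/a_n$ and $\eta=ze/a_n-q$, where $z>0$. Since $a_n^{2+d/2}=n$, Eq.(3) gives
$$
\frac{a_n^2\eta(x)^2}{\|\eta\|^2+nJ\int\eta_+^2f}\to\frac{z^2}{1+kz^{2+d/2}},\qquad k=\frac{J\kappa_df(x)}{(\det H)^{1/2}} .
$$
For $z^{2+d/2}=4/(dk)$ the limit is $\frac d{d+4}\{4/(dk)\}^{4/(d+4)}$, which equals $F_0$ by Eq.(2).

Let $y_n=a_n^2\mathrm ED^2$ be the expectation in the lemma. Markov's inequality gives $p\ge1-y_n/M^2$, so $p^2\ge1-2y_n/M^2$. Hence $y_n\ge(F_0+o(1))(1-2y_n/M^2)$, which is the claim. $\square$

Near $x$ the function $\eta_+$ in this proof is, asymptotically, an Epanechnikov kernel. This explains why that kernel is also optimal against nonlinear competitors.

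## 2 Order-preserving estimators with a fixed start

Fix $c>0$ and let $h=cn^{-1/(d+4)}$. Put $K_h(u)=h^{-d}K(u/h)$ and $W_i=K_h(X_i-x)/\sum_jK_h(X_j-x)$.

Let $\Psi$ consist of the smooth odd functions $\psi$ whose first three derivatives are bounded, with $\inf\psi'>0$ and $\mathrm E\psi'(\varepsilon)=1$. For $\psi\in\Psi$ define
$$
\hat m(x)=m_0(x)\,\hat t,\qquad\text{where}\qquad\sum_i\frac{W_i}{m_0(X_i)}\,\psi\big(Y_i-\hat t\,m_0(X_i)\big)=0 . \tag{4}
$$
If the window is empty, put $\hat m(x)=0$ and all $W_i=0$. The sum is strictly decreasing in $\hat t$ and non-decreasing in each $Y_i$, so $\hat m(x)$ is order preserving. For $\psi(y)=y$ it is the fixed start estimator of Glad (1998b),
$$
\hat m(x)=m_0(x)\sum_iW_iY_i/m_0(X_i).
$$

With $r=m/m_0$, put
$$
Bm=m_0\Delta r+2m_0\nabla r^T\nabla f/f,\qquad b_h=m_0\Big\{\frac{K_h*(rf)}{K_h*f}-r\Big\}.
$$
The operator $B$ is linear, it equals $\Delta$ up to terms of lower order, and $Bm_0=0$. For fixed $m$, a Taylor expansion gives $b_h(x)=\frac12h^2\sigma_K^2Bm(x)+o(h^2)$.

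**Lemma 3** *One can choose $\psi=\psi_n\in\Psi$, with $\psi(y)=y$ for normal errors, such that*
$$
\{\mathrm E(\hat m(x)-m(x))^2\}^{1/2}=\Big\{b_h(x)^2+\frac{R(K)\sigma_*^2}{nh^df(x)}\Big\}^{1/2}+o(h^2).
$$
*This holds uniformly for $x$ in any compact subset of $S$ and for $|m|,|\nabla m|\le L$ on $S$, for any $L$.*

**Proof** First fix $\psi\in\Psi$. All estimates below are uniform in the stated sense, and $(nh^d)^{-1}$ is of order $h^4$.

The denominator of $W_i$ exceeds half its mean, except with probability $O(e^{-c'nh^d})$. Empty windows may therefore be ignored. With $\bar t=\sum W_ir(X_i)$, the usual moment calculations give
$$
nh^d\,\mathrm E\sum W_i^2\to\frac{R(K)}{f(x)},\qquad \mathrm E\Big(\sum W_i^2\Big)^2=O(h^8),
$$
and $m_0(x)\bar t-m(x)=b_h(x)+O(h^3)$ in $L^2$.

Put $\delta_i=m_0(X_i)\{r(X_i)-\bar t\}$. Then $\delta_i=O(h)$ in the window and $\sum W_i\delta_i/m_0(X_i)=0$. At $\bar t$, the sum in Eq.(4) has the value
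$$
G=\sum W_i\psi(\varepsilon_i+\delta_i)/m_0(X_i).
$$
By symmetry, $\mathrm E\psi(\varepsilon+\delta)=\delta+O(\delta^3)$. Let $Z=\sum W_i\psi(\varepsilon_i)$. Given the design, $m_0(x)G-Z$ has mean $O(h^3)$ and variance $O(h^2\sum W_i^2)$. It is thus $O(h^3)$ in $L^2$.

By the mean value theorem $\hat t-\bar t=G/\Lambda$, where
$$
\Lambda\ge\inf\psi',\qquad \Lambda=\sum W_i\psi'(\varepsilon_i)+O(h+|G|).
$$
Hence $\Lambda\to1$ in probability. The variables $Z^2/h^4$ are uniformly integrable. To see this, split $\psi(\varepsilon)$ into a bounded centred part, whose weighted sum has fourth moment $O(h^8)$, and a part of small variance. It follows that
$$
\hat m(x)-m(x)=b_h(x)+Z+o(h^2)\quad\text{in }L^2 .
$$
This is the assertion with $\mathrm E\psi^2$ in place of $\sigma_*^2$, and it settles the normal case.

In general, approximate $\psi_*$ in $L^2(g)$ by truncating it, mollifying it and adding a small multiple of the identity. Since $\mathrm E\psi'=\mathrm E\psi\ell$, normalisation gives members of $\Psi$ with $\mathrm E\psi^2\to1/J$. Let $\psi_n$ run through these sufficiently slowly. $\square$

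Below, $\hat m$ denotes the estimator of Lemma 3. For each fixed $m$, the normalised risk $a_n^2\mathrm E(\hat m(x)-m(x))^2$ converges to
$$
\mathcal A(m)=\tfrac14c^4\sigma_K^4\{Bm(x)\}^2+c^{-d}R(K)\sigma_*^2/f(x).
$$

**Theorem 1** *Assume Condition 1. Let $T_n$ be any order-preserving estimators, and write*
$$
\mathcal R(m)=\limsup_n a_n^2\,\mathrm E_m(T_n-m(x))^2 .
$$
*Fix any $m$, and consider the plane of functions $m_{s,t}(u)=m(u)+sm_0(u)+t|u-x|^2$.*

*(a) $\mathcal R(m_{s,t})>0$ for almost all $(s,t)$.*

*(b) If $\mathcal R(m_{s,t})\le\mathcal A(m_{s,t})$ for all $(s,t)$, then equality holds for almost all $(s,t)$. Moreover, $a_n^2\mathrm E_{m_{s,t}}(T_n-\hat m(x))^2\to0$ in Lebesgue measure on bounded sets of $(s,t)$.*

**Proof** We use Lemma 2 with $e=m_0/m_0(x)$ and $q(u)=|u-x|^2$.

(a) Suppose that $\mathcal R=0$ on a set $\mathcal E$ of positive measure. Put a product of squared cosine densities on a small square centred at a density point of $\mathcal E$. If the square is small enough, the complement of $\mathcal E$ has prior probability less than $1/4$.

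Take $M^2=2F_0$. By dominated convergence, the upper limit of the expectation in Lemma 2 is less than $M^2/4$. The lemma says that its lower limit is at least $M^2/4$, a contradiction.

(b) We have $Bm_{s,t}(x)=2d(t-t_0)$ for some $t_0$. Let $s\sim N(0,1)$ and $t\sim N(t_0,\tau^2)$ be independent. Choose $\tau$ so that $c$ is the minimiser in Eq.(2) for $Q=4d^2\tau^2$ and $P=1/f(x)$. Since $\|q\|=1/\tau$ and $H=2I$,
$$
\int\mathcal A\,d\pi=F(4d^2\tau^2,1/f(x))=F_0 .
$$
Apply the reverse Fatou lemma to the truncated risks in Lemma 2, and let $M\to\infty$. This gives $\int\mathcal R\,d\pi\ge F_0$. Hence $\mathcal R=\mathcal A$ almost everywhere.

For the last claim, let $Z_n$ and $Z_n'$ be the errors of $T_n$ and $\hat m(x)$, multiplied by $a_n$. For given $(s,t)$, put $\delta_n=\min\{1,\mathrm E(Z_n-Z_n')^2\}$. The parallelogram law gives
$$
\mathrm E\min\{\tfrac14(Z_n+Z_n')^2,M^2\}\le\min\{\tfrac12\mathrm EZ_n^2+\tfrac12\mathrm EZ_n'^2,\ M^2+1\}-\delta_n/4 .
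$$
The average of $T_n$ and $\hat m(x)$ is order preserving. Lemma 2 and the reverse Fatou lemma therefore yield
$$
\frac{F_0}{1+2F_0/M^2}\le F_0-\tfrac14\limsup_n\int\delta_n\,d\pi .
$$
Let $M\to\infty$. $\square$

Part (a) says that additional smoothness cannot improve the rate, even within a model with two parameters. Part (b) says that an order-preserving improvement on $\hat m$ over a set of positive measure must be paid for elsewhere in the same plane.

The null sets are unavoidable. Hodges' modification, which replaces $\hat m(x)$ by a given constant whenever it is within $a_n^{-1/2}$ of that constant, preserves order.

We turn to the integrated risk. Let $w\ge0$ be continuous and not identically zero, with compact support in $S$. Put
$$
\mathrm{MISE}(T,m)=\int\mathrm E_m(T(x)-m(x))^2w(x)\,dx,\qquad \bar w=\int w/f .
$$
A curve estimator $T$ is order preserving if every $T(x)$ is. For $Q>0$, let $\mathcal F$ consist of the $m\in C^2(R^d)$ with
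$$
\int(Bm)^2w\le Q,\qquad |m|,|\nabla m|\le L\ \text{ on }S,\qquad\int_S|\nabla^2m|^2\le L .
$$
The first constraint measures the roughness of the correction factor. The constant $L$ will not enter the answer.

**Theorem 2** *Assume Condition 1, and let $L$ be sufficiently large. With the infimum taken over all order-preserving estimators,*
$$
\lim_n n^{4/(d+4)}\inf_T\sup_{m\in\mathcal F}\mathrm{MISE}(T,m)=F(Q,\bar w)=C_d\,Q^{d/(d+4)}(\sigma_*^2\bar w)^{4/(d+4)} .
$$
*The limit is attained by $\hat m$, with $c$ the minimiser in Eq.(2). Furthermore, every order-preserving sequence $T_n$ satisfies*
$$
\sup_{m\in\mathcal F,\ m-m_0\in C^\infty}\ \limsup_n n^{4/(d+4)}\mathrm{MISE}(T_n,m)\ge F(Q,\bar w).
$$

**Proof** *Upper bound.* The mean of $r$ over a sphere of radius $t$ has a derivative in $t$ equal to $t/d$ times the mean of $\Delta r$ over the ball. Since $K$ is radial and non-negative, this gives
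$$
K_h*r-r=\tfrac12h^2\sigma_K^2\,\tilde K_h*\Delta r
$$
for a symmetric probability density $\tilde K$ on the unit ball. Next,
$$
\begin{aligned}
\{K_h*(rf)-r\,K_h*f\}(x)={}&f(x)(K_h*r-r)(x)\\
&+\int K(y)\{r(x+hy)-r(x)\}\{f(x+hy)-f(x)\}\,dy .
\end{aligned}
$$
The integral is $h^2\sigma_K^2\nabla r^T\nabla f+o(h^2)$ in $L^2(w)$, uniformly over $\mathcal F$, because $\nabla^2r$ is bounded in $L^2$ and $f$ is $C^1$.

The same bound on $\nabla^2r$, and the uniform continuity of $m_0$, $f$ and $\nabla f/f$ near the support of $w$, now give
$$
b_h=\tfrac12h^2\sigma_K^2\,\tilde K_h*(Bm)+o(h^2)\quad\text{in }L^2(w),
$$
uniformly over $\mathcal F$. By Jensen's inequality,
$$
\int\{\tilde K_h*(Bm)\}^2w\le\int(Bm)^2\,(\tilde K_h*w)\le Q+o(1).
$$
The upper bound follows from Lemma 3 and Eq.(2).

*Lower bound.* We construct a prior on $\mathcal F$ that does not depend on $n$. Fix a small $\gamma>0$. Choose a smooth $\alpha\ge0$, bounded independently of $\gamma$, such that
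$$
(1-\gamma)\frac Q{\bar wf}\le\alpha^2<\frac Q{\bar wf}\quad\text{on the support of }w .
$$
For an integer $N$ and a frequency $\xi$, let
$$
m_\beta(u)=m_0(u)+\frac{\alpha(u)}{\sqrt{dN}}\sum_{k=1}^N\sum_{l=1}^d\frac{\beta_{kl}\cos(k\xi u_l)+\beta_{kl}'\sin(k\xi u_l)}{(k\xi)^2}+\beta_0\alpha(u)+P_2(u),
$$
where $P_2$ is a polynomial of degree at most two. Give $\beta_0$ and the coefficients of $P_2$ independent squared cosine priors on $[-\delta,\delta]$.

Independently, give the vector $b$ of the $2dN$ trigonometric coefficients a density proportional to
$$
\exp\{-(1+2\gamma)|b|^2/2\}\ \chi\big(|b|^2/(2dN)\big)^2 .
$$
Here $0\le\chi\le1$ is smooth, equals one on $[0,1/(1+\gamma)]$ and vanishes on $[1,\infty)$.

By rotation invariance, the information matrix of $b$ is a multiple of the identity. As $N\to\infty$, the cut-off removes a vanishing fraction of the normal mass, and its gradient is $O(N^{-1/2})$. We may thus fix $N$ so that the multiple is at most $1+3\gamma$.

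Let $\xi\to\infty$. The trigonometric part of $m_\beta$ tends to zero in $C^1(\Omega)$. By the Riemann–Lebesgue lemma, uniformly on the support of the prior,
$$
\int(Bm_\beta)^2w=\frac{|b|^2}{2dN}\int\alpha^2w+O(\delta^2)+o(1).
$$
This is less than $Q$ for small $\delta$ and large $\xi$. In the same way, $\int_S|\nabla^2m_\beta|^2$ is then bounded independently of $\gamma$ and $N$. So the prior is carried by $\mathcal F$ when $L$ is large.

For $x$ in the support of $w$, the span of the basis functions contains the constants and
$$
q_x(u)=\frac{\alpha(u)}{dN}\sum_{k,l}\frac{1-\cos\{k\xi(u_l-x_l)\}}{(k\xi)^2}+\delta'|u-x|^2 .
$$
For $\delta'>0$ this is a well at $x$, with Hessian at least $\alpha(x)I/d$. Its trigonometric coefficients form a unit vector, and its other coefficients are $O(\xi^{-2}+\delta')$. Hence $\|q_x\|^2\le1+4\gamma$ for large $\xi$ and small $\delta'$. Lemma 2 applies at each such $x$, with
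$$
F_0\ge F\Big(\frac{(1-\gamma)Q}{(1+4\gamma)\bar wf(x)},\frac1{f(x)}\Big)=\frac1{\bar wf(x)}\,F\Big(\frac{1-\gamma}{1+4\gamma}Q,\bar w\Big).
$$

Multiply the bound of Lemma 2 by $w(x)$ and integrate, using Fatou's lemma. Letting $M\to\infty$ shows that the normalised Bayes risk has lower limit at least $F((1-\gamma)Q/(1+4\gamma),\bar w)$.

If the reverse Fatou lemma is applied in $\beta$ before $M\to\infty$, the same bound is obtained for $\int\limsup_na_n^2\mathrm{MISE}(T_n,m_\beta)\,d\pi$. Both lower bounds follow as $\gamma\to0$. $\square$

For $d=1$ the constant is $C_1=0.436$, against Pinsker's $0.399$ for unrestricted estimators in the corresponding periodic problem. Pinsker's bound needs functions that change with $n$. The bound of Theorem 2 is approached by fixed smooth functions.

## 3 Order-preserving estimators with a parametric start

In this section the errors are $N(0,\sigma^2)$ with $\sigma$ known. The guides form a finite-dimensional linear space $V\subset C^2(R^d)$ containing the constants. We look for an order-preserving estimator that has the parametric rate when $m\in V$, and is as good as possible otherwise.

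If $V$ contains the quadratic polynomials, the first demand cannot be met. By Theorem 1(a) with $m_0=1$, the risk fails to be $o(n^{-4/(d+4)})$ at almost every member of $V$. We therefore assume the following.

**Condition 2** *No non-constant member of $V$ attains its minimum over $\Omega$ at $x$.*

This holds for the affine functions. By the maximum principle it holds for any space of harmonic polynomials, including linear models with interaction terms.

Say that $v\in V$ *touches* $m$ at $x$ if $v(x)=m(x)$ and $m-v$ does not change sign on $\Omega$. Let $\Gamma(m)$ be the supremum of $|\det\nabla^2(m-v)(x)|$ over all such $v$. Put
$$
\rho_n=\Big(\frac{\log n}n\Big)^{2/(d+4)},\qquad z(\Gamma)=\frac12\Big\{\frac{d(d+2)\sigma^2\,\Gamma^{1/2}}{\omega_df(x)}\Big\}^{2/(d+4)} .
$$
For a well $q$ with Hessian $H$, and for $z>0$, Eq.(3) reads
$$
\frac n{2\sigma^2\log n}\int(z\rho_n-q)_+^2f\ \to\ \frac d{d+4}\Big\{\frac z{z(\det H)}\Big\}^{2+d/2} . \tag{5}
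$$

To define the estimator, arrange the following weight functions in one sequence, in an order that does not depend on $n$:

- the indicators of open balls with rational centre and radius;
- the functions $\{\rho_n-(u-x)^TA(u-x)\}_+$, with $A$ rational and positive definite.

Use those among the first $n$ that do not vanish at every design point. Let $\langle\cdot\rangle_k$ be the average over the sample weighted by the $k$th function, and let $s_k^2$ be the sum of the squared normalised weights. Note that $ns_k^2\ge1$. Put
$$
p_k=\sigma s_k\{2\log(k^2ns_k^2)\}^{1/2},
$$
$$
\begin{aligned}
T^-&=\sup\{v(x):v\in V,\ \langle v-Y\rangle_k\le p_k\text{ for all }k\},\\
T^+&=\inf\{v(x):v\in V,\ \langle Y-v\rangle_k\le p_k\text{ for all }k\},
\end{aligned}
$$
both truncated to $[-n,n]$. These are fits of the guide from below and from above. Multiscale bounds with scale dependent penalties of this kind are used by Dümbgen (2003). Both fits are non-decreasing in the responses, and so is
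$$
T_n^*=\operatorname{median}\{T^-,\ \hat m(x),\ T^+\}.
$$

**Theorem 3** *Assume Conditions 1 and 2, with normal errors.*

*(a) The order-preserving estimator $T_n^*$ satisfies*
$$
\begin{aligned}
\mathrm E_m(T_n^*-m(x))^2&=O(1/n)&&\text{if }m\in V,\\
n^{4/(d+4)}\,\mathrm E_m(T_n^*-m(x))^2&\to\mathcal A(m)&&\text{if no guide touches }m\text{ at }x,\\
\limsup_n\rho_n^{-2}\,\mathrm E_m(T_n^*-m(x))^2&\le z(\Gamma(m))^2&&\text{if some guide touches }m\text{ at }x.
\end{aligned}
$$

*(b) Let $T_n$ be any order-preserving estimators with mean squared error $O(1/n)$ at each member of $V$. Suppose that some guide touches $m$ at $x$ and meets it nowhere else in $\Omega$. Then, for almost every real $s$,*
$$
\limsup_n\rho_n^{-2}\,\mathrm E_{m+s}(T_n-m(x)-s)^2\ge z(\Gamma(m))^2 .
$$

Since $\Gamma(m+s)=\Gamma(m)$, the bounds in (a) and (b) coincide.

**Proof** (a) Call an event *negligible* if its probability is $O(\exp(-n^{\gamma}))$ for some $\gamma>0$. Because $|T^\pm|$ and $|T_n^*|$ are at most $n$, such events do not affect the risks.

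Let $1$ and the components of $\varphi$ form a basis of $V$, and write $v=\theta_0+\theta^T\varphi$. By Condition 2 and the supporting hyperplane theorem, $\varphi(x)$ is interior to the convex hull of $\varphi(\Omega)$. So there are $\delta_0>0$ and finitely many $u_j\in\Omega$ with
$$
v(x)+2\delta_0|\theta|\le\max_jv(u_j)\quad\text{for all }v\in V .
$$
Choose small rational balls containing the $u_j$, with index set $\mathcal K$. Outside a negligible event, each of them contains a fixed fraction of the sample, and
$$
v(x)+\delta_0|\theta|\le\max_{k\in\mathcal K}\langle v\rangle_k\quad\text{for all }v\in V . \tag{6}
$$

*The case $m\in V$.* Taking $v-m$ constant, and applying Eq.(6) to $v-m$, we find that before truncation
$$
\min_k\{\langle\varepsilon\rangle_k+p_k\}\le T^--m(x)\le\max_{k\in\mathcal K}\{\langle\varepsilon\rangle_k+p_k\}.
$$
The right hand side has second moment $O(1/n)$. For a standard normal $Z$ and $\lambda\ge0$ we have $\mathrm E(Z-\lambda)_+^2\le e^{-\lambda^2/2}$. Hence the negative part of the left hand side has second moment at most
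$$
\sum_k\frac{\sigma^2s_k^2}{k^2ns_k^2}=O(1/n).
$$
The same argument applies to $T^+$, and $T_n^*$ lies between $T^-$ and $T^+$.

*Localisation for general $m$.* Let $\mathcal T$ be the set of guides touching $m$ from below at $x$. It is compact, by the choice of the $u_j$. Call $v$ *feasible* if it satisfies the constraints defining $T^-$.

By Eq.(6), outside a negligible event, the feasible $v$ with $v(x)\ge m(x)-1$ lie in a fixed compact subset of $V$. Given $\delta>0$, cover $\Omega$ by finitely many small rational balls that meet $\Omega$. By equicontinuity, the constraints from these balls force $v\le m+\delta$ on $\Omega$ for all such $v$, again outside a negligible event.

Compactness now gives the following. For every open set $\mathcal N\supset\mathcal T$ there is a $\delta>0$ such that, outside a negligible event,
$$
v\text{ feasible and }v(x)\ge m(x)-\delta\quad\Longrightarrow\quad v\in\mathcal N . \tag{7}
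$$

*No guide touches $m$.* Take $\mathcal N$ empty. Outside a negligible event, $T^-\le m(x)-\delta$, and likewise $T^+\ge m(x)+\delta$. The event $|\hat m(x)-m(x)|>\delta$ is also negligible. So $T_n^*=\hat m(x)$ outside a negligible event. Since $\hat m(x)$ has bounded fourth moments, the second claim follows.

*Some guide touches $m$.* If guides touch from both sides, Condition 2 applied to their difference shows that $m$ agrees on $\Omega$ with a member of $V$. This case has been treated. By symmetry, suppose then that guides touch from below only. Thus $T^+\ge m(x)$ outside a negligible event.

Fix $z>z(\Gamma(m))$ and $v_0\in\mathcal T$. At $x$, the function $m-v_0$ has zero gradient and a non-negative definite Hessian. Choose a matrix $H$ strictly larger than this Hessian, with $z(\det H)<z$ and $H/(2z)$ rational. One of our weight functions, with a fixed index $k$, is proportional to
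$$
\zeta(u)=\{z\rho_n-\tfrac12(u-x)^TH(u-x)\}_+ .
$$
Write $\zeta_i=\zeta(X_i)$. For feasible $v$ close to $v_0$ and large $n$, Taylor's formula and the $k$th constraint give
$$
v(x)-m(x)\le z\rho_n+\langle\varepsilon\rangle_k+\Big\{p_k-\frac{\sum\zeta_i^2}{\sum\zeta_i}\Big\}+\nabla(m-v)(x)^T\langle X-x\rangle_k . \tag{8}
$$

By Bernstein's inequality, outside a negligible event, $\sum\zeta_i$ and $\sum\zeta_i^2$ are asymptotic to their means and $\langle X-x\rangle_k=O(\rho_n)$. Then $\log(k^2ns_k^2)\sim\frac d{d+4}\log n$, and Eq.(5) gives
$$
\Big(p_k\,\frac{\sum\zeta_i}{\sum\zeta_i^2}\Big)^2=\frac{2\sigma^2\log(k^2ns_k^2)}{\sum\zeta_i^2}\to\Big\{\frac{z(\det H)}z\Big\}^{2+d/2}<1 .
$$
Since $\sum\zeta_i^2/\sum\zeta_i$ is of order $\rho_n$, the term in braces in Eq.(8) is at most $-c'\rho_n$ for some $c'>0$. It absorbs the gradient term when $v$ lies in a small enough neighbourhood of $v_0$.

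Cover $\mathcal T$ by finitely many such neighbourhoods, and use Eq.(7). Outside a negligible event,
$$
T^--m(x)\le z\rho_n+\max_k|\langle\varepsilon\rangle_k| ,
$$
where the maximum is over finitely many $k$, each with $s_k^2=O(\rho_n^2/\log n)$. Finally,
$$
\min\{\hat m(x),T^+\}\le T_n^*\le\max\{\hat m(x),T^-\},
$$
and $\mathrm E(\hat m(x)-m(x))^2=o(\rho_n^2)$. The third claim follows as $z\downarrow z(\Gamma(m))$.

(b) We may assume that $\Gamma(m)>0$ and that the guides touch from below. Fix $0<\delta<z<z(\Gamma(m))$. Take a touching guide whose determinant is nearly $\Gamma(m)$, and form a convex combination giving small weight to the guide that meets $m$ only at $x$. This produces $v\in V$ such that $q=m-v$ is a well at $x$ with $z<z(\det H)$.

Let $\mathcal S_n$ be the set of $s$ for which
$$
\Pr\nolimits_{v+s}\{T_n\le v(x)+s-\delta\rho_n\}>n^{-d/(d+4)} .
$$
By Chebyshev's inequality, each $s$ belongs to only finitely many $\mathcal S_n$. So the measure of $\mathcal S_n$ in any bounded interval tends to zero. As in Bahadur (1964), the Borel–Cantelli lemma gives a subsequence along which $s+z\rho_n\notin\mathcal S_n$ eventually, for almost every $s$.

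Fix such an $s$, and work along the subsequence. The event
$$
E_n=\{T_n\le m(x)+s+(z-\delta)\rho_n\}
$$
has probability at most $n^{-d/(d+4)}$ under $v+s+z\rho_n$. Since $T_n$ preserves order, the same bound holds under the larger regression function
$$
\max\{v+s+z\rho_n,\ m+s\}=m+s+(z\rho_n-q)_+ .
$$

Let $\Lambda_n$ be the log likelihood ratio of $m+s$ against this function. Under $m+s$, and given the design, it is normal with mean $N_n/2$ and variance
$$
N_n=\sigma^{-2}\sum_i(z\rho_n-q(X_i))_+^2 .
$$
By Eq.(5), $\Lambda_n/\log n$ converges in probability to a constant smaller than $d/(d+4)$. For $\gamma$ strictly between the two,
$$
\Pr\nolimits_{m+s}(E_n)\le n^{\gamma-d/(d+4)}+\Pr\nolimits_{m+s}(\Lambda_n>\gamma\log n)\to0 .
$$
The upper limit in (b) is therefore at least $(z-\delta)^2$ for almost every $s$. Let $z\uparrow z(\Gamma(m))$ and $\delta\downarrow0$ along sequences. $\square$

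As an example, take $d=1$, straight line guides and $m''>0$ everywhere. The tangent touches $m$ at each $x\in S$ and nowhere else. In the sense of Theorem 3, the best attainable risk is then
$$
0.346\,\{\sigma^4m''(x)/f(x)^2\}^{2/5}(\log n/n)^{4/5} .
$$
At points where $m$ lies strictly between its convex and concave envelopes, the parametric rate costs nothing.

A logarithmic price for adaptation is familiar from Lepskii (1990) and Brown and Low (1996), with sharp constants in Lepski and Spokoiny (1997). The change of measure in part (b) is of the type used there. In those results the price is paid at least favourable functions that vary with $n$. Under order preservation it is paid at fixed functions, such as a parabola.

**Remark** The lower bounds of Section 1 do not use the symmetry of $g$, which was needed only for Lemma 3. With constant $\eta$, Lemma 1 also applies to the location model. It shows that $J$, rather than the Fisher information, bounds the local average risk of every order-preserving estimator, and not only that of convex M-estimators. Boundary points, heteroscedastic errors and guides that are nonlinear in their parameters are not covered by the theorems above.

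## References

Bahadur, R.R. (1964). On Fisher's bound for asymptotic variances. *The Annals of Mathematical Statistics* **35**, 1545–1552.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* **24**, 2524–2535.

Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. *The Annals of Statistics* **25**, 2607–2625.

Cline, D.B.H. (1988). Admissible kernel estimators of a multivariate density. *The Annals of Statistics* **16**, 1421–1427.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *The Annals of Statistics* **51**, 1510–1533.

Devroye, L. and Penrod, C.S. (1984). Distribution-free lower bounds in density estimation. *The Annals of Statistics* **12**, 1250–1262.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

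Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications* **14**, 153–158.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *The Annals of Statistics* **21**, 196–216.

Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Glad, I.K. (1998a). Parametrically guided non-parametric regression. *Scandinavian Journal of Statistics* **25**, 649–668.

Glad, I.K. (1998b). A note on unconditional properties of a parametrically guided Nadaraya–Watson estimator. *Statistics and Probability Letters* **37**, 101–108.

Harten, A., Hyman, J.M. and Lax, P.D. (1976). On finite-difference approximations and entropy conditions for shocks. *Communications on Pure and Applied Mathematics* **29**, 297–322.

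Hengartner, N., Matzner-Løber, E., Rouvière, L. and Burr, T. (2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. *The Annals of Statistics* **23**, 882–904.

Lepski, O.V. and Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *The Annals of Statistics* **25**, 2512–2546.

Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission* **16**, 120–133.

Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *The Annals of Statistics* **9**, 334–346.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
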